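# The Square-Root Law: Tight Limits on Computing Attention in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-input-multiple-output networks use spare width to process several inputs in one pass. Their attention mechanism, FAVOR+S, needs $N$ matrix–vector products per token for $N^2$ inputs, so its speedup is only a square root. We ask whether this square root comes from its grid of channels or from attention itself, and show that it comes from attention. A stored matrix with room for $\rho$ sequences can answer $\Theta(\sqrt\rho)$ independent lookups per matrix–vector product, and no locally Lipschitz binding and unbinding can answer more. Consequently, a causal softmax Transformer of any depth, with a total of $H$ heads of dimension $D$, can retrieve $d$-dimensional values for $\Theta(H\sqrt{D/d})$ superposed sequences, although dimension counting allows $HD/d$. For linear attention, we give keys that fill the state completely with $N^2$ channels, read it $2N-1$ times per token, and make all interference arbitrarily small. The limit is proved by counting polynomials. The keys come from Strassen's degeneration of matrix multiplication.

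## 1 Introduction

A network that is wider than its task requires can carry several inputs at once. In the MIMONets of Menet et al. [1], as in DataMUX [2], each input is bound to a key, the bound inputs are added, and the outputs are separated by unbinding. For convolutional layers, $C$ channels give a speedup close to $C$. Attention is harder, because different channels need to attend to different positions. The FAVOR+S mechanism of [1] arranges the channels on a grid inside linear attention [3] and obtains a speedup of order $\sqrt C$. Menet et al. list this square root as a limitation of their method.

Could another choice of keys, a nonlinear unbinding, or a deeper network remove it? Counting dimensions shows no obstacle. A head of dimension $Cd$ can store $C$ sequences of $d$-dimensional values, and its output is large enough to return one value from each. We determine how many channels attention can actually serve, up to a constant factor.

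(1) We prove a square-root law for networks that access their context through matrix–vector products (Section 2). It allows adaptive access, arbitrary depth, MLPs of any size, and exact real arithmetic. It also bounds partial recovery, with an exponential tail.

(2) We show that ordinary softmax attention attains the law (Section 3). For sharp retrieval, the blurring of attention scores described in [1] can be undone by binding values to their positions.

(3) We give a version of FAVOR+S that attains the law with a completely filled state (Section 4). It works for every feature map and every input. A variant with binary keys has no interference at all and loses only a factor $N^{o(1)}$.

(4) We deduce the capacity of softmax Transformers and the optimal number of reads of a shared state, each within an absolute constant (Section 5).

## 2 Attention as Reading a Stored Matrix

**Task.** Each channel $c\in[C]$ holds $L$ values $x^{(c)}_1,\dots,x^{(c)}_L\in\mathbb R^d$. Together they form the *context* $x\in\mathbb R^{CLd}$. After the context, a *request* $\pi\in[L]^C$ names one position per channel. The network must output estimates $\hat x^{(c)}$ of $x^{(c)}_{\pi(c)}$. This is associative recall with positions as keys, so a limit for this task also limits more general attention in superposition.

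**Concept.** A *network with $B$ reads* stores matrices $M_i(x)\in\mathbb R^{p_i\times q_i}$ and then computes

$$
w_i=W_i(\pi,y_1,\dots,y_{i-1}),\qquad y_i=M_i(x)\,w_i\quad(i\in[B]),\qquad \hat x=G(\pi,y_1,\dots,y_B). \tag{1}
$$

The matrices may depend on the whole context and may coincide, but they do not depend on $\pi$. Unless stated otherwise, $M_i$, $W_i$ and $G$ are arbitrary maps that, for each $\pi$, are locally Lipschitz near the arguments at which they are evaluated. Binding is part of $M_i$ and $W_i$, and unbinding is part of $G$.

The *room* $\rho_i$ of a matrix is its size measured in single-channel contexts. We assume throughout that the matrices are not extremely lopsided:

$$
\rho_i=\frac{p_iq_i}{Ld},\qquad \max\Big\{\frac{p_i}{q_i},\frac{q_i}{p_i}\Big\}\le\frac{Ld}{4}. \tag{2}
$$

Some such condition is needed, since one read of a single column holding all of $x$ returns the whole context.

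**Transformers as readers.** Consider a causal Transformer whose first $L$ tokens carry the context and whose next token carries the request. Let it have $H$ heads over all layers, each with key and value dimension $D$. By causality, the cached keys $K\in\mathbb R^{L\times D}$ and values $V\in\mathbb R^{D\times L}$ of every head depend only on $x$. The request token reads $K$ once to obtain logits and $V$ once to obtain their weighted average of values. Softmax, the token's attention to itself, skip connections, normalization and MLPs are absorbed into $W_i$ and $G$.

The Transformer is therefore a network with $2H$ reads of room $D/d$. Condition (2) holds when $2\le d\le D\le L^2d/4$. In linear attention the stored matrix is the value–key state, which FAVOR+S reads $N$ times per token.

**Measuring interference.** The interference-to-signal ratio of channel $c$, and the number of channels recovered, are

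$$
I_c(x,\pi)=\frac1d\Big\|\nabla_x\big(\hat x^{(c)}-x^{(c)}_{\pi(c)}\big)\Big\|_F^2,\qquad S(x,\pi)=\sum_{c=1}^C\max\{0,\,1-I_c(x,\pi)\}.
$$

Exact retrieval on a neighborhood of $x$ gives $I_c=0$, and a constant output gives $I_c=1$. If the output is linear in $x$, then $I_c$ is the mean squared error per coordinate on standard Gaussian values. An architecture *serves* $C$ channels if, for every $\eta>0$, it contains a network with $I_c\le\eta$ for all $c$, all $\pi$ and almost all $x$.

> **Square-root law.** *At almost every context, a network recovers at most $4\sum_i\sqrt{\rho_i}$ channels on average over requests. It exceeds this number by $t$ on at most a $2^{-t}$ fraction of requests.*

Appendix A gives the formal statement and proof, and Appendix B gives versions for mean squared error. The idea is visible for one read of a matrix that is linear in $x$. Multiply together one output coordinate from each channel. If retrieval is exact, these products run through $(Ld)^C$ distinct monomials as the request and the coordinates vary. However, all products of $C$ entries of $Mw$, over all $w$, span a space of dimension at most $\binom{p+C-1}{C}\binom{q+C-1}{C}$. For $p,q\gg C$ this is roughly $(e^2pq/C^2)^C$, which forces $C=O(\sqrt\rho)$.

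## 3 Softmax Attention in Superposition

Let $2\le d\le D$ and $g=\lfloor\sqrt{D/d}\rfloor$. We construct one softmax head that serves $g$ channels.

**Binding values to channels and positions.** Let $e_c\in\mathbb R^g$ be a standard basis vector and $h_j=(1,j,\dots,j^{g-1})$. Token $j$ carries the superposed value

$$
V_j=\sum_{c=1}^g e_c\otimes h_j\otimes x_j^{(c)}\in\mathbb R^{g^2d},
$$

which fits into $D$ coordinates.

**Attending to all requested positions.** For $\tau>0$, take the logits $-\tau\prod_{c=1}^g(j-\pi(c))^2$. Up to a constant independent of $j$, these are inner products of the key $(j,j^2,\dots,j^{2g})$ with a query computed from $\pi$, and $2g\le D$. This way of selecting several positions follows the cyclic-polytope construction of [4]. The softmax weights $\omega_j$ depend only on $\pi$ and satisfy

$$
\omega_j/\omega_{\pi(c)}\le e^{-\tau}\qquad\text{for all }c\text{ and all }j\notin J:=\{\pi(1),\dots,\pi(g)\}. \tag{3}
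$$

The request token is given the value zero, so its attention to itself changes only the normalization.

**Unbinding by interpolation.** Let $\lambda_c$ be the Lagrange polynomial of degree $|J|-1<g$ that equals $1$ at $\pi(c)$ and $0$ on the rest of $J$. Contract the head output $\sum_j\omega_jV_j$ with $e_c$ and with the coefficient vector of $\lambda_c$, and divide by $\omega_{\pi(c)}$. The result is

$$
\hat x^{(c)}=x^{(c)}_{\pi(c)}+\sum_{j\notin J}\frac{\omega_j}{\omega_{\pi(c)}}\,\lambda_c(j)\,x_j^{(c)}.
$$

The nodes are distinct integers in $[L]$, so $|\lambda_c(j)|\le L^{g-1}$. Hence

$$
I_c\le L^{2g-1}e^{-2\tau}, \tag{4}
$$

which tends to zero as $\tau\to\infty$.

Only property (3) of the weights was used. It also holds for $\omega_j\propto\prod_c\exp(\tau\mathbf 1[j=\pi(c)])$, the product of per-channel scores that [1] identifies as blurred attention. Sharp attention can therefore be recovered from blurred scores at quadratic width.

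## 4 Linear Attention with a Full State

Section 3 gives each read its own matrix, of which only a $1/g$ fraction is used for storage. We now let all reads share one matrix with no spare room.

Give channel $c$ arbitrary key features $\phi_j^{(c)}\in\mathbb R^R$ and query features $\psi^{(c)}\in\mathbb R^R$. Its unnormalized linear attention output is

$$
o^{(c)}=\sum_jx_j^{(c)}\,\langle\phi_j^{(c)},\psi^{(c)}\rangle.
$$

The normalizer can be obtained by appending a constant coordinate to the values. One channel uses a $d\times R$ state. We place up to $N^2$ channels in an $Nd\times NR$ state.

### 4.1 Writing along diagonals and reading along antidiagonals

**Keys.** Let $U\subset\mathbb Z^r$ have at most $N$ elements, which index standard basis vectors $e_u\in\mathbb R^N$. Label the channels by a set $\Gamma\subseteq U\times U$. For $\varepsilon>0$, channel $c=(u,v)$ receives the keys

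$$
a_c=\varepsilon^{|v|^2}e_u,\qquad b_c=\varepsilon^{|u|^2-|u-v|^2}e_v,\qquad\tilde b_c=\varepsilon^{|u|^2-|u+v|^2}e_v, \tag{5}
$$

where $|\cdot|$ is the Euclidean norm. Put $s(c)=u-v$ and $t(c)=u+v$. These two labels take the place of the two axes of the FAVOR+S grid.

**Superposition.** Channels with equal $s$ share an outer product, and channels with equal $t$ share a read:

$$
A=\sum_j\sum_s\Big(\sum_{s(c)=s}a_c\otimes x_j^{(c)}\Big)\Big(\sum_{s(c)=s}b_c\otimes\phi_j^{(c)}\Big)^{\!T},\qquad y_t=A\sum_{t(c)=t}\tilde b_c\otimes\psi^{(c)}.
$$

Unbinding returns $\hat o^{(c)}=(a_c^T\otimes I_d)\,y_{t(c)}$.

**Cross terms.** Fix an output channel $c_0=(u,t-u)$. A nonzero term of $\hat o^{(c_0)}$ takes its value from a channel with first coordinate $u$. It takes its key and query from channels with a common second coordinate $v$. For the outer product labeled $s$, these three channels must be

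$$
c_1=(u,u-s),\qquad c_2=(v+s,v),\qquad c_3=(t-v,v).
$$

Therefore

$$
\hat o^{(c_0)}=\sum_{(v,s):\ c_1,c_2,c_3\in\Gamma}\varepsilon^{\Delta(v,s)}\sum_jx_j^{(c_1)}\langle\phi_j^{(c_2)},\psi^{(c_3)}\rangle, \tag{6}
$$

where, by (5) and expansion of the squares,

$$
\begin{aligned}
\Delta(v,s)&=\underbrace{|t-u|^2}_{a_{c_0}}+\underbrace{|u-s|^2}_{a_{c_1}}+\underbrace{|v+s|^2-|s|^2}_{b_{c_2}}+\underbrace{|t-v|^2-|t|^2}_{\tilde b_{c_3}}\\
&=|u-v-s|^2+|u+v-t|^2.
\end{aligned} \tag{7}
$$

This vanishes exactly when $c_0=c_1=c_2=c_3$. The intended signal thus has coefficient one, and every cross term carries a positive power of $\varepsilon$. Splitting a sum of squares among the factors in this way is Strassen's device [5], as extended to longer cycles by Vrana and Christandl [6].

### 4.2 Choosing the channels

**Filling the state.** Take $U=[N]$, any $\Gamma\subseteq[N]^2$, and $\varepsilon\le1/5$. There are at most $2N-1$ outer products and $2N-1$ reads per token. The map $(v,s)\mapsto(u-v-s,\,u+v-t)$ is injective. The coefficients of the cross terms therefore sum to at most

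$$
\Big(\sum_{n\in\mathbb Z}\varepsilon^{n^2}\Big)^2-1\le\Big(1+\frac{2\varepsilon}{1-\varepsilon^3}\Big)^2-1\le5\varepsilon.
$$

For every input and every channel, (6) gives

$$
\|\hat o^{(c)}-o^{(c)}\|\le5\varepsilon\max_{c_1,c_2,c_3}\Big\|\sum_jx_j^{(c_1)}\langle\phi_j^{(c_2)},\psi^{(c_3)}\rangle\Big\|. \tag{8}
$$

The bounds in [1] control the logits with high probability as the dimension grows, and leave a noise term made of other channels' values. Bound (8) controls the entire output, deterministically and at fixed dimension.

**Removing interference with binary keys.** The keys above range over $\varepsilon^{\pm O(N^2)}$. Behrend's pigeonhole argument [7] removes this range. For $N\ge2$, let $r$ be the largest integer with $2^{r^2}\le N$, and take $U=\{0,\dots,2^r-1\}^r$. Each of $|u|^2$, $|v|^2$ and $\langle u,v\rangle$ takes at most $r4^r$ values. All three are therefore constant on some $\Gamma\subseteq U\times U$ with

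$$
|\Gamma|\ge\frac{4^{r^2}}{r^3\,64^r}=N^2\,2^{-O(\sqrt{\log N})}.
$$

Each exponent in (5) is constant on $\Gamma$. By the first line of (7), every term of (6) has the same $\Delta$ as the intended term, namely zero. By the second line, no cross term exists.

We may thus set $\varepsilon=1$. All keys become standard basis vectors, and $\hat o^{(c)}=o^{(c)}$ holds exactly. The numbers of outer products and reads per token are at most $|U-U|$ and $|U+U|$. Both are bounded by $2^rN=N\,2^{O(\sqrt{\log N})}$.

## 5 Resulting Capacities

**Theorem 1 (Softmax Transformers).** *Let $2\le d\le D\le L^2d/4$. Consider causal softmax Transformers with $H$ heads of dimension $D$ in total, with unrestricted depth and residual width, and with arbitrary locally Lipschitz tokenwise maps. The largest number $C^\star$ of channels they serve satisfies*

$$
H\big\lfloor\sqrt{D/d}\big\rfloor\le C^\star\le8H\sqrt{D/d}.
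$$

*Proof.* For the lower bound, give each head its own group of channels and apply (4). For the upper bound, apply Theorem 3 to $2H$ reads of room $D/d$. This gives $(1-\eta)C\le8H\sqrt{D/d}$ for every $\eta>0$. ∎

At fixed total attention width $E=HD$, the capacity in this range is $\Theta(\sqrt{HE/d})$. In particular, for $L\ge C$, one head needs width $\Theta(C^2d)$ to do what $C$ heads do with total width $Cd$.

**Theorem 2 (Reads of a shared state).** *Let $L,d\ge2$ and $C\le N^2$. Allow one stored matrix of room $N^2$, with any shape satisfying (2). The least number $B^\star$ of reads that serves $C$ channels satisfies*

$$
\frac{C}{4N}\le B^\star\le\Big\lceil\frac{2C}{N}\Big\rceil.
$$

*Proof.* The lower bound follows from Theorem 3. For the upper bound, use Section 4 with $U=[N]$, $R=L$, $\phi_j^{(c)}=e_j$ and $\psi^{(c)}=e_{\pi(c)}$. The state has shape $Nd\times NL$, so it has room $N^2$ and satisfies (2). Each inner sum in (6) is a single stored value, so $I_c\le25\varepsilon^2$.

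The $B$ longest of the $2N-1$ antidiagonals of $[N]^2$ contain at least $BN^2/(2N-1)\ge BN/2$ cells. Hence the channels fit on $\min\{\lceil2C/N\rceil,2N-1\}$ antidiagonals, each requiring one read. ∎

**The speedup of FAVOR+S.** If $C$ channels fill a constant fraction of the state, then $\Theta(\sqrt C)$ reads are necessary and sufficient. This is the order used by FAVOR+S. A constant number of reads requires room of order $C^2$.

**The cost per channel.** A dense read of room $\rho$ takes $\rho Ld$ multiply-accumulate operations and accounts for at most $4\sqrt\rho$ channels. The cost per channel is therefore at least $\sqrt\rho\,Ld/4$. When attention is oversized by a factor $\rho$, superposition wins back only a factor $\Theta(\sqrt\rho)$.

## 6 Related Work

Menet et al. [1] bound the interference caused by random keys in their construction, but give no limit that applies to other constructions. Work on the recall capacity of linear attention, including Arora et al. [8] and Guo et al. [9], asks how many associations a state can hold. Our question is how many of them one read can return.

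Sanford et al. [4] show that averaging $q$ requested values takes attention width roughly linear in $q$. Theorem 1 shows that keeping values from different channels separate makes the requirement quadratic. Yu et al. [10] prove parameter lower bounds for single-layer Transformers with fewer heads than retrieved features. Adler [11] finds a quadratic penalty in key dimension for a single head within one family of constructions, and notes that this is not a lower bound for all designs. Saha et al. [12] prove direct-sum results for the time needed to evaluate many heads. To our knowledge, none of these yields a bound on simultaneous lookups that is sublinear in the head dimension and holds at every depth.

The closest proof technique we know is that of Li and Wootters [13]. They bound the redundancy of linear batch codes through the dimension of a tensor power whose order grows with the batch size. Yeo [14] proves a product trade-off of similar shape for batch private information retrieval with preprocessing. Both concern access to individual stored symbols, whereas a read in (1) can combine every entry of a matrix. The algebra behind Section 4 is due to [5–7]. What is new there is its use as a binding scheme for attention, together with the matching limit.

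## 7 Conclusion

The square root in FAVOR+S reflects a limit of attention. A matrix with room for $\rho$ contexts serves $\Theta(\sqrt\rho)$ channels per read, and neither depth nor locally Lipschitz processing changes this order. Softmax attention reaches the limit with interpolation keys, and linear attention reaches it with a completely filled state. The sharp constant, and a version for discrete values at finite precision, remain open.

## Appendix A: Theoretical Basis for the Square-Root Law

Throughout the appendices, $\pi$ is uniform on $[L]^C$ and $\Lambda=4\sum_{i=1}^B\sqrt{\rho_i}$.

**Theorem 3 (Square-root law).** *For every locally Lipschitz network (1) satisfying (2), and almost every $x$,*

$$
\mathbb E_\pi\,2^{S(x,\pi)}\le2^{\Lambda}.
$$

*Consequently, $\mathbb E_\pi S\le\Lambda$ and $\mathbb P_\pi\{S\ge\Lambda+t\}\le2^{-t}$ for all $t\ge0$.*

### A.1 Matrices of linear forms

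Equip the linear forms on $\mathbb R^{CLd}$ with the inner product that makes the coordinate forms $\xi_{c,j,\nu}$ orthonormal, where $c\in[C]$, $j\in[L]$ and $\nu\in[d]$.

**Lemma (Products of reads).** *Fix $p_i\times q_i$ matrices $M_i'$ of linear forms, with shapes satisfying (2). For each $\pi$, choose arbitrary vectors $w_i^\pi\in\mathbb R^{q_i}$. Let $P_\pi$ be the orthogonal projection onto the span $\mathcal U_\pi$ of the entries of $M_1'w_1^\pi,\dots,M_B'w_B^\pi$. Put*

$$
\gamma_c(\pi)=\frac1d\sum_{\nu=1}^d\|P_\pi\xi_{c,\pi(c),\nu}\|^2\in[0,1].
$$

*Then $\mathbb E_\pi2^{\sum_c\gamma_c(\pi)}\le2^\Lambda$, and hence $\mathbb E_\pi\sum_c\gamma_c(\pi)\le\Lambda$.*

*Proof.* We estimate the dimension of a space of polynomials from both sides.

*Step 1: a space independent of the request.* Let $\mathcal P_{i,m}$ be the span of all products of $m$ entries of $M_i'w$, with repetitions allowed, as $w$ ranges over $\mathbb R^{q_i}$. Within each product, all factors use the same $w$. There are $\binom{p_i+m-1}{m}$ multisets of rows. For each multiset, the product is homogeneous of degree $m$ in $w$. It therefore lies in the span of its $\binom{q_i+m-1}{m}$ coefficients, which are polynomials in $\xi$. Thus

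$$
\dim\mathcal P_{i,m}\le\binom{p_i+m-1}{m}\binom{q_i+m-1}{m}. \tag{9}
$$

Let $\mathcal P_m$ be the span of the products $f_1\cdots f_B$ with $f_i\in\mathcal P_{i,m_i}$ and $\sum_im_i=m$. By multilinearity, $\mathcal P_m$ contains every product of $m$ forms from $\mathcal U_\pi$, for every $\pi$.

*Step 2: the space is small.* Put $z=1/(Ld)$. For a fixed $i$, let $\alpha=\sqrt{\rho_i}/p_i$ and $\beta=\sqrt{\rho_i}/q_i$. Then $\alpha\beta=z$, and (2) gives $\alpha,\beta\le1/2$. The right side of (9), multiplied by $z^m$, is the $m$th diagonal term in the product of the series for $(1-\alpha)^{-p_i}$ and $(1-\beta)^{-q_i}$. All terms of these series are nonnegative, and $(1-\alpha)^{-1}\le4^\alpha$ on $[0,1/2]$. Hence

$$
\sum_{m\ge0}z^m\dim\mathcal P_{i,m}\le(1-\alpha)^{-p_i}(1-\beta)^{-q_i}\le4^{\alpha p_i+\beta q_i}=2^{4\sqrt{\rho_i}}.
$$

Multiplying over $i$ gives

$$
\sum_{m\ge0}z^m\dim\mathcal P_m\le2^\Lambda. \tag{10}
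$$

*Step 3: the space is large.* Give homogeneous polynomials of degree $m$ the inner product in which monomials are orthogonal and $\|\xi^\mu\|^2=\mu!$. Squarefree monomials are then orthonormal. For linear forms $f_k,g_l$,

$$
\langle f_1\cdots f_m,\;g_1\cdots g_m\rangle=\operatorname{per}\big(\langle f_k,g_l\rangle\big)_{k,l}, \tag{11}
$$

because both sides are multilinear and agree on coordinate forms. Let $\Pi_m$ be the orthogonal projection onto $\mathcal P_m$.

Fix $T\subseteq[C]$ with $|T|=m$, positions $\sigma\in[L]^T$, and coordinates $\nu\in[d]^T$. Write $\zeta_c=\xi_{c,\sigma(c),\nu(c)}$ and $F_{T,\sigma,\nu}=\prod_{c\in T}\zeta_c$. For any request $\pi$ extending $\sigma$, the polynomial $f=\prod_{c\in T}P_\pi\zeta_c$ belongs to $\mathcal P_m$.

Let $Q$ be the Gram matrix of the forms $P_\pi\zeta_c$. Since $P_\pi$ is an orthogonal projection, (11) gives

$$
\langle f,F_{T,\sigma,\nu}\rangle=\langle f,f\rangle=\operatorname{per}Q.
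$$

Projecting onto the span of $f$ and applying Marcus's inequality (Appendix C) yields

$$
\|\Pi_mF_{T,\sigma,\nu}\|^2\ge\operatorname{per}Q\ge\prod_{c\in T}\|P_\pi\zeta_c\|^2. \tag{12}
$$

This also holds when $f=0$, since then $\operatorname{per}Q=0$.

The monomials $F_{T,\sigma,\nu}$ are orthonormal, so the left sides of (12) sum to at most $\operatorname{tr}\Pi_m=\dim\mathcal P_m$. Average (12) over the requests extending $\sigma$, and then sum over $\nu$, $\sigma$ and $T$. We obtain

$$
\dim\mathcal P_m\ge(Ld)^m\,\mathbb E_\pi\sum_{|T|=m}\prod_{c\in T}\gamma_c(\pi). \tag{13}
$$

*Step 4: comparison.* Multiply (13) by $z^m$ and sum over $0\le m\le C$. By (10),

$$
\mathbb E_\pi\prod_{c=1}^C\big(1+\gamma_c(\pi)\big)\le2^\Lambda.
$$

The first claim follows from $2^\gamma\le1+\gamma$ on $[0,1]$. The second follows by Jensen's inequality. ∎

### A.2 Nonlinear and adaptive networks

*Proof of Theorem 3.* There are finitely many requests. For each of them, $M_i$, $w_i$, $y_i$ and $\hat x$ are locally Lipschitz functions of $x$. By Rademacher's theorem, they are all differentiable at almost every $x$. Fix such a point. Let $M_i'$ be the differential of $M_i$ there, a matrix of linear forms that does not depend on $\pi$. Let $w_i^\pi$ be the read vectors used at this point.

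Fix $\pi$ and a direction $\delta$ on which every form in $\mathcal U_\pi$ vanishes. We show by induction that $\partial_\delta y_i=0$. If this holds for all earlier reads, then they change by $o(h)$ between $x$ and $x+h\delta$. Since $W_i$ is locally Lipschitz, $\partial_\delta w_i=0$. For $i=1$ this is immediate, because $w_1$ depends only on $\pi$. Therefore

$$
\partial_\delta y_i=M_i'(\delta)\,w_i^\pi+M_i(x)\,\partial_\delta w_i=0.
$$

Since $G$ is locally Lipschitz, also $\partial_\delta\hat x=0$.

The differential of each output coordinate thus vanishes on the common kernel of $\mathcal U_\pi$, so it belongs to $\mathcal U_\pi$. In particular, the differential of $\hat x^{(c)}_\nu$ has squared distance at least $1-\|P_\pi\xi_{c,\pi(c),\nu}\|^2$ from $\xi_{c,\pi(c),\nu}$. Averaging over $\nu$ gives $I_c\ge1-\gamma_c(\pi)$, and hence $S\le\sum_c\gamma_c(\pi)$. The lemma proves the exponential bound. Jensen's and Markov's inequalities give the two consequences. ∎

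## Appendix B: Bounds on Mean Squared Error

Let $x$ be standard Gaussian and independent of $\pi$. Define

$$
\mathcal E=\frac1{Cd}\,\mathbb E\sum_c\big\|\hat x^{(c)}-x^{(c)}_{\pi(c)}\big\|^2,\qquad\theta=1-\frac\Lambda C.
$$

Parts (a) and (b) below need no Lipschitz assumption.

**Theorem 4 (Retrieval error above capacity).** *Assume (2) and $\theta>0$.*

*(a) If every $M_i$ is affine in $x$, then $\mathcal E\ge\theta$ for all Borel maps $W_i$ and $G$.*

*(b) If every $w_i$ depends only on $\pi$, and $G$ is affine in the reads for each $\pi$, then $\mathcal E\ge\theta$ for all square-integrable maps $M_i$.*

*(c) Suppose the network is locally Lipschitz, and its outputs are twice continuously differentiable with square-integrable derivatives of orders zero to two. Then*

$$
\mathcal E\ge\frac{\theta^2}{\theta+\kappa^2},\qquad\text{where}\quad\kappa^2=\frac1{Cd}\,\mathbb E\sum_{c,\nu}\big\|\nabla_x^2\,\hat x^{(c)}_\nu\big\|_F^2.
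$$

*Proof.* (a) Let $M_i'$ be the linear part of $M_i$, and fix $\pi$. Given the earlier reads, $w_i$ is fixed and $y_i$ is a fixed affine function of $x$. By induction, the conditional law of $x$ given all reads is Gaussian with covariance $I-P_\pi$. Here $P_\pi$ is built from the read vectors actually used, and linear forms are identified with vectors. Any estimate of $x^{(c)}_{\pi(c)}$ therefore has conditional squared error at least $d(1-\gamma_c)$. For each fixed $x$, the lemma applies to the vectors $w_i(x,\pi)$ and gives $\mathbb E_\pi\sum_c\gamma_c\le\Lambda$. Averaging over $x$ proves the claim.

(b) Let $M_i'$ be the entrywise orthogonal projection of $M_i$ onto the linear forms in Gaussian $L^2$. For fixed $\pi$, this projection sends each output coordinate into $\mathcal U_\pi$. It fixes the target and does not increase distances. The error of channel $c$ is therefore at least $d(1-\gamma_c(\pi))$, and the lemma applies.

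(c) Let $E_n$ be the squared norm of the degree-$n$ Hermite component of an error coordinate, averaged over coordinates, channels and requests. Put $\mathcal I=\frac1C\mathbb E\sum_cI_c$. Theorem 3 gives $\mathcal I\ge\theta$. The targets are linear, so the identities in Appendix C give

$$
\mathcal E=\sum_nE_n,\qquad\mathcal I=\sum_nnE_n,\qquad\kappa^2=\sum_nn(n-1)E_n.
$$

By Cauchy–Schwarz, $\mathcal I^2\le\mathcal E\,(\mathcal I+\kappa^2)$. The claim follows because $u\mapsto u^2/(u+\kappa^2)$ is increasing for $u>0$. ∎

## Appendix C: Supporting Theorems

**Marcus's inequality [15].** Every real symmetric positive semidefinite matrix $Q$ satisfies $\operatorname{per}Q\ge\prod_kQ_{kk}$.

**Rademacher's theorem [16].** A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere.

**Hermite identities [17].** Let $f$ be twice continuously differentiable, with derivatives of orders zero to two square-integrable under the standard Gaussian measure. If $f_n$ is its degree-$n$ Hermite component, then

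$$
\mathbb Ef^2=\sum_n\mathbb Ef_n^2,\qquad\mathbb E\|\nabla f\|^2=\sum_nn\,\mathbb Ef_n^2,\qquad\mathbb E\|\nabla^2f\|_F^2=\sum_nn(n-1)\,\mathbb Ef_n^2.
$$

## Appendix D: Limitations

The law concerns real-valued contexts. Some regularity is necessary, since a discontinuous code can store the entire context in one real number. When both storing and reading are nonlinear, we bound interference through derivatives, and the resulting bound on mean squared error weakens with curvature. We do not prove a corresponding limit for values from a finite dictionary under arbitrary finite-precision coding.

The stored matrices must be independent of the request. This covers causal Transformers, cross-attention to an encoder, and a single bidirectional layer. It does not cover deep bidirectional networks in which context tokens can first read the request.

The softmax construction handles sharp retrieval by position and uses coefficients as large as $L^{O(g)}$. The constructions for linear attention handle arbitrary attention patterns, but require either a large dynamic range or a loss of $N^{o(1)}$. All results concern what networks can represent, and we make no claim that training finds these keys.
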